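\documentclass[11pt]{article}
\usepackage[letterpaper,hmargin=1in,vmargin=1.25in]{geometry}
\usepackage{amsfonts,amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newenvironment{proof}{\begin{trivlist}\item {\bf Proof:~~}}
  {\hfill\rule{7pt}{7pt}\end{trivlist}}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bits}{\{0,1\}}
\newcommand{\AC}{\mathsf{AC}^0}
\newcommand{\NC}{\mathsf{NC}^0}
\newcommand{\eps}{\varepsilon}

\title{$t$-Wise Indistinguishability with Local Dependencies:\\
$t=n^{1-\eps}$ Does Not Fool $\AC$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For every $0<\eps\le 1/2$ we construct two distributions on $n$ bits that
have the same marginals on every $\Omega(n^{1-\eps})$ coordinates, in which
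each bit is a function of four fair coins, and which a polynomial-size
circuit of depth $O(\log(1/\eps))$ tells apart without error. If the circuit
may err with probability $1/n$, the two distributions can also be given a
common dependency graph of polylogarithmic degree. With depth
$O(\log\log n)$, the marginals agree on every $\Omega(n)$ coordinates. This
settles a case left open by Bogdanov, Dinesh, Filmus, Ishai, Kaplan and
Srinivasan, and gives secret sharing with sharing in $\NC$ and reconstruction
in $\AC$. It also lowers the depth known to suffice for threshold degree
$\Omega(n^{1-\eps})$ from $O(1/\eps)$ to $O(\log(1/\eps))$.
\end{abstract}

\section{Introduction}

Many properties of $n$ independent random bits follow from their $t$-wise
marginals alone, for $t$ much smaller than $n$. Concentration of the sum is
the classical example. Gradwohl and Yehudayoff \cite{GY08}, building on Janson
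\cite{J04}, showed that this example survives local dependencies: their tail
bound for $t$-wise independent variables with a dependency graph pays only for
the chromatic number of the graph.

A much stronger use of bounded independence was found by Bazzi \cite{B09} and
Braverman \cite{B10}. No $\AC$ circuit, that is, no circuit of constant depth
and polynomial size, can distinguish uniform bits from bits with the same
$t$-wise marginals, for a suitable $t$ polylogarithmic in $n$. It is natural
to ask whether this too survives local dependencies. Suppose that two random
vectors have only local dependencies and have the same $t$-wise marginals. How
large must $t$ be before $\AC$ cannot tell them apart?

For arbitrary random vectors, $t$ must be very large. Bogdanov, Ishai, Viola
and Williamson \cite{BIVW16} observed that the question is then dual to
approximate degree. The lower bounds of Bun and Thaler \cite{BT17}, Sherstov
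and Wu \cite{SW19} and Sherstov \cite{S22} show that $t=n^{1-\eps}$ is not
enough, but they give no locality. Bogdanov, Dinesh, Filmus, Ishai, Kaplan and
Srinivasan \cite{BDFIKS22} studied the question for simply generated vectors.
They obtained $t=\Omega(\sqrt n)$ for vectors sampled by polynomial-size
decision trees or by polynomials of logarithmic degree, with OR as the
distinguisher. They proved that OR cannot distinguish $\NC$ sources, in which
every bit depends on a constant number of fair coins, once $t$ is a large
constant. They left open whether some other $\AC$ function can do so for
$t=n^{\Omega(1)}$.

We show that it can, even for $t=\Omega(n^{1-\eps})$, and even when every coin
affects only polylogarithmically many bits. In the latter case the dependency
graph has polylogarithmic chromatic number, so the tail bound of \cite{GY08}
loses almost nothing, while the analogue of Braverman's theorem fails for
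nearly linear $t$. The proof has two parts. A recursion on a binary tree
matches polynomially many moments exactly, using few coins along each path. An
amplification step, based on expanders, then raises $t$ while increasing the
number of bits by only a constant factor.

\subsection{Motivation}

The question arises in at least two other settings.

\subsubsection{Secret sharing}

Two vectors with equal $t$-wise marginals are a way of sharing a secret bit so
that any $t$ parties learn nothing, and a distinguisher is a way of
reconstructing it. The works \cite{BIVW16,BDFIKS22} ask how simple the two
procedures can be at the same time. Additive sharing is in $\NC$, but its
reconstruction is parity, which is not in $\AC$. Theorem~\ref{thm:perfect}
gives one-bit shares, sharing in $\NC$, error-free reconstruction in $\AC$,
and perfect privacy against $\Omega(n^{1-\eps})$ parties.

\subsubsection{Polynomial approximation of circuits}

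Linial, Mansour and Nisan \cite{LMN93} showed that $\AC$ functions are close
to polynomials of polylogarithmic degree under the uniform distribution. This
has recently been extended to classes of well-mixing graphical models
\cite{CGMV26,FYYZ26}. Corollary~\ref{cor:graph} shows that a dependency graph
of polylogarithmic degree is not a sufficient hypothesis for such an
extension.

In the worst-case setting, Sherstov and Wu \cite{SW19} constructed
polynomial-size circuits of depth $k$ with threshold degree
$\widetilde\Omega(n^{(k-1)/(k+1)})$. In Corollary~\ref{cor:threshold} the
exponent approaches $1$ exponentially fast in the depth. As far as we know,
this is new even without any locality requirement.

\section{Definitions}

Logarithms are to base $2$, and a \emph{coin} is an independent uniform bit.
Circuits have NOT gates and AND and OR gates of unbounded fan-in, and their
size is the number of gates. Formulas have arbitrary gates of fan-in two. The
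first two definitions concern random vectors in $\bits^n$.

\begin{definition}[$t$-wise indistinguishability]
The vectors $X$ and $Y$ are \emph{$t$-wise indistinguishable} if $X_S$ and
$Y_S$ have the same distribution for every set $S$ of at most $t$ coordinates.
\end{definition}

\begin{definition}[dependency graph]
A graph $G$ on the coordinates is a \emph{dependency graph} for $X$ if $X_S$
and $X_{S'}$ are independent whenever $S$ and $S'$ are disjoint and no edge
joins them.
\end{definition}

This implies that $X$ agrees with $G$ in the sense of \cite{GY08}, which asks
only that independent sets of $G$ index independent variables. For our
question that weaker notion imposes nothing, since replacing each bit $y$ by
$(r,y\oplus r)$, with $r$ a fresh coin, makes any vector agree with a perfect
matching.

The next definitions describe how our vectors are generated and told apart.

\begin{definition}[scheme]
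A \emph{scheme} with $n$ \emph{shares} is a map $\Sigma$ from a \emph{secret}
$b\in\bits$ and finitely many coins to $\bits^n$. The secret and the coins are
its \emph{inputs}, and $\Sigma(b)$ denotes the random output on secret $b$.
The scheme is \emph{$t$-private} if $\Sigma(0)$ and $\Sigma(1)$ are $t$-wise
indistinguishable. A circuit $f$ is a \emph{decoder with error $\delta$} if
$\Pr[f(\Sigma(b))\neq b]\le\delta$ for both values of $b$.
\end{definition}

\begin{definition}[locality and influence]
A map between bit strings has \emph{locality} $k$ if every output bit depends
on at most $k$ inputs. It has \emph{influence} $\Delta$ if every input affects
at most $\Delta$ output bits.
\end{definition}

\begin{definition}[encoding]
An \emph{encoding} of a Boolean function $\phi(x)$ is a string
$\hat\phi(x,r)$, where $r$ is a sequence of coins, with two properties: its
distribution depends only on $\phi(x)$, and $\phi(x)$ can be computed from it
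for every $r$.
\end{definition}

\section{Results}

Our first theorem gives a decoder that never errs. The second allows a small
error and in return bounds the influence of every coin. Throughout this
section $C$ is a sufficiently large absolute constant, $n\ge C$ and $d\ge1$
are arbitrary integers, and
$$t=\left\lfloor n^{1-2^{-d}}/C\right\rfloor .$$

\begin{theorem}\label{thm:perfect}
There is a $t$-private scheme with $n$ shares and locality $4$ that has a
decoder of size at most $n^C$, depth at most $Cd$ and error $0$.
\end{theorem}

\begin{theorem}\label{thm:local}
There is a $t$-private scheme with $n$ shares, locality $4$ and influence
$\log^C n$ that has a decoder of size at most $n^C$, depth at most $Cd$ and
error $1/n$.
\end{theorem}

Taking $d=\lceil\log(1/\eps)\rceil$ gives $t=\Omega(n^{1-\eps})$, and taking
$d=\lceil\log\log n\rceil$ gives $t=\Omega(n)$.

To state Theorem~\ref{thm:local} in terms of graphs, join two shares when they
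depend on a common input. This is a dependency graph for $\Sigma(0)$, for
$\Sigma(1)$, and for $X=\Sigma(B)$, where $B$ is a coin. Privacy implies that
$B-\frac12$ is orthogonal to $p(X)$ for every polynomial $p$ of degree at most
$t$, so $\|B-p(X)\|_2\ge\frac12$. The decoder satisfies
$\|f(X)-B\|_2\le n^{-1/2}$, and we obtain the following.

\begin{corollary}\label{cor:graph}
There are a graph $G$ of degree at most $4\log^C n$, a circuit $f$ of size at
most $n^C$ and depth at most $Cd$, and $t$-wise indistinguishable vectors
$X^0,X^1\in\bits^n$ with dependency graph $G$, such that
$$\E[f(X^1)]-\E[f(X^0)]\ge 1-2/n .$$
Their equal mixture $X$ also has dependency graph $G$, and
$\|f(X)-p(X)\|_2\ge\frac12-n^{-1/2}$ for every real polynomial $p$ of degree
at most $t$.
\end{corollary}

The \emph{threshold degree} of $f$ is the least degree of a real polynomial
that is positive on $f^{-1}(1)$ and negative on $f^{-1}(0)$. If $f$ is the
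decoder of Theorem~\ref{thm:perfect}, such a polynomial has different
expectations under $\Sigma(0)$ and $\Sigma(1)$. This gives a second corollary.

\begin{corollary}\label{cor:threshold}
Some circuit on $n$ inputs, of size at most $n^C$ and depth at most $Cd$, has
threshold degree greater than $t$.
\end{corollary}

The constructions are nonuniform, because we choose the expanders at random.
We do not know whether the influence in Theorem~\ref{thm:local} can be made
constant, and we do not obtain $t=\Omega(n)$ at constant depth.

\section{Proof of Main Results}

We first collect the encodings that reduce locality. We then construct
$T$-private schemes with $T^{O(1)}$ shares, and finally amplify their privacy.

\subsection{Encodings}

Suppose that every share of a $t$-private scheme is replaced by an encoding of
it, each with fresh coins. The new scheme is again $t$-private. Indeed, any
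$t$ new shares come from at most $t$ old ones, and their distribution given
the old inputs depends only on the values of those old shares. For the same
reason, encoding every bit of an encoding gives an encoding.

The following is due to Applebaum, Ishai and Kushilevitz \cite{AIK06}. We
apply it only to functions of at most $12$ bits, so the encodings it supplies
have bounded length.

\begin{lemma}\label{lem:aik}
Every Boolean function has an encoding with locality $4$.
\end{lemma}

For larger functions we also need a shallow decoder. Given a parameter $J$, a
\emph{program} for $\phi(x)$ is a sequence of $L=O(J)$ \emph{steps}
$g_1,\dots,g_L:\bits^k\to\bits^k$, which may depend on $x$, with
$k=O(\log J)$. We require that each bit of $g_i(s)$ is computed from $x$ and
$s$ by a formula of depth $O(\log J)$, and that
$g_L\circ\dots\circ g_1(0)$ is $\phi(x)$ padded with zeros. The next lemma
uses the standard information-theoretic versions of Yao's garbling
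\cite{Y86,IK02}. We give the proof in order to bound the decoder.

\begin{lemma}\label{lem:garble}
A function that has a program with parameter $J$ has an encoding of length
$J^{O(1)}$ and locality $7$, from which its value is computed by a circuit of
depth $O(1)$ and size $2^{O(J)}$. The implied constants depend only on those
in the definition of the program.
\end{lemma}

\begin{proof}
\emph{Garbling a program.} Consider any composition of $L$ maps $g_i$ as
above. Choose uniform masks $\pi_1,\dots,\pi_{L-1}\in\bits^k$, and set
$\pi_0=\pi_L=0$. For $0\le i\le L$ and $y\in\bits^k$, choose a uniform key
$K_i(y)$ of length $(L-i)k$. Output $K_0(0)$ and, for all $i<L$ and all $y$,
the row
$$\tau_i(y)=K_i(y)\oplus\big(y',K_{i+1}(y')\big),
\qquad\text{where } y'=g_{i+1}(y\oplus\pi_i)\oplus\pi_{i+1}.$$
Let $y_i$ be the value after $i$ steps, masked by $\pi_i$. From $K_i(y_i)$ and
$\tau_i(y_i)$ one reads off $y_{i+1}$ and $K_{i+1}(y_{i+1})$, and eventually
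$y_L$, which is $\phi(x)$.

The strings $y_1,\dots,y_{L-1}$ and the keys $K_i(y_i)$ are uniform and
independent. Together with $\phi(x)$ they determine the rows $\tau_i(y_i)$.
Any other row $\tau_i(y)$ is masked by $K_i(y)$, which appears elsewhere only
in rows of $\tau_{i-1}$. Exposing these other rows for $i=L-1,\dots,0$, each
is uniform given everything exposed earlier. So we have an encoding.

Given a guess for $y_1,\dots,y_L$, each of its bits can be checked by a parity
of at most $L+1$ bits of the encoding, and only the correct guess passes all
checks. The decoder is therefore an OR of at most $2^{kL}$ ANDs of such
checks. When $L=O(\sqrt J)$ it has constant depth and size $2^{O(J)}$.

We apply this twice. First group the given steps into $O(\sqrt J)$ blocks of
$O(\sqrt J)$ steps, and garble the composition of the blocks. Each resulting
bit, as a function of $x$ and the new coins, has a program with $O(\sqrt J)$
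steps: one step that produces $y\oplus\pi_i$, the steps of one block, and one
table lookup. Garble each of these programs. We now have an encoding of length
$J^{O(1)}$, every bit of which has a formula of depth $O(\log J)$. It remains
to encode these formulas.

\emph{Garbling a formula.} Give each node $w$ a uniform mask bit $\pi_w$ and
two uniform keys $K_w(0),K_w(1)$, except that the root has mask $0$ and empty
keys. If the keys of $w$ have length $\lambda$, then each key $K_u(e)$ of a
child $u$ consists of two halves $K_u(e,0),K_u(e,1)$ of length $\lambda+1$.
For a leaf $w$ with value $x_i$, output $(z,K_w(z))$ with $z=x_i\oplus\pi_w$.
For a gate $w$ with function $\gamma$ and children $u,v$, output for each
$e,e'\in\bits$ the row
$$K_u(e,e')\oplus K_v(e',e)\oplus\big(z,K_w(z)\big),
\qquad\text{where } z=\gamma(e\oplus\pi_u,\,e'\oplus\pi_v)\oplus\pi_w .$$
There are $J^{O(1)}$ output bits. Each depends on at most three masks and four
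key bits, or, at a leaf, on at most four inputs.

Let $z_w$ be the masked value of $w$, and call $(z_w,K_w(z_w))$ its label. The
label of the root is the value of the formula, and the other labels are
uniform and independent. The labels determine the outputs at the leaves and
row $(z_u,z_v)$ of every gate. Each other row of a gate is masked by a half of
$K_u(1-z_u)$ or of $K_v(1-z_v)$ that appears elsewhere only in rows of $u$ or
$v$. Exposing these rows from the root towards the leaves, each is uniform
given everything exposed earlier. So we have an encoding.

Each bit of the label of a gate is a function of $O(1)$ bits of its rows and
of its children's labels. The decoder is therefore a formula of depth
$O(\log J)$. Cut it into $O(1)$ layers of depth at most $\log J$. Each piece
reads at most $J$ bits, and so has a DNF of size $2^{O(J)}$.
\end{proof}

\subsection{A process on a tree}

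A \emph{tree process} of height $H$ has a finite set of \emph{states} for each
height $0\le h\le H$. A state of height $0$ is labelled by a bit. A state of
height $h\ge1$ has a \emph{rule}, which is a probability distribution on pairs
of states of height $h-1$. Applying the rules independently down a complete
binary tree, a state of height $h$ generates a distribution on $\bits^{2^h}$,
which we denote by the same symbol. A state is \emph{nonzero} if it never
generates the all-zero string. Koehler and Mossel \cite{KM22} gave tree
processes whose root is invisible to polynomials of polynomially large degree.
Here we need in addition that the root can be recovered by an OR.

Our process contains the following basic states at each height $h$. The state
$\mu_0$ generates the all-zero string. For a power of two $\alpha$ with
$2^{-h}\le\alpha\le1$, the state $\mu_\alpha$ splits the leaves into
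consecutive blocks of length $1/\alpha$ and places a single $1$ in each block,
uniformly and independently. Thus the rule of $\mu_\alpha$ is the pair
$(\mu_\alpha,\mu_\alpha)$, except that for $\alpha=2^{-h}$ a uniformly chosen
child receives $\mu_{2\alpha}$ and the other receives $\mu_0$.

\begin{lemma}\label{lem:tree}
Let $J\ge1$ and $H\ge120J$. There are a tree process of height $H$ with
$O(HJ)$ states at each height, a power of two $\alpha\ge2^{-0.8H-11J-8}$, and
two mixtures $Z_0,Z_1$ of states of height $H$, such that the following hold.
\begin{enumerate}
\item All probabilities in the rules and in the two mixtures are integer
multiples of $2^{-O(H)}$.
\item The distributions generated by $Z_0$ and $Z_1$ are $2^J$-wise
indistinguishable.
\item $Z_0$ gives probability at least $7/8$ to $\mu_0$, and $Z_1$ gives
probability at least $7/8$ to $\mu_\alpha$.
\item $Z_1$ is a mixture of nonzero states.
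\end{enumerate}
\end{lemma}

\begin{proof}
For a signed measure $\sigma$ on strings and a set $S$ of coordinates, let
$\hat\sigma(S)$ be the measure of the strings that equal $1$ on all of $S$.
Write $\sigma\equiv_T\sigma'$ if $\hat\sigma(S)=\hat\sigma'(S)$ whenever
$|S|\le T$. For probability distributions this is $T$-wise
indistinguishability, by inclusion and exclusion. A \emph{combination} is a
formal linear combination of states, or of pairs of states. It defines a
signed measure, and its \emph{weight} is the sum of the absolute values of its
coefficients.

At height $h$, define the signed measures
$$\Lambda=2^h(\mu_{2^{-h}}-\mu_0),\qquad D_\alpha=\mu_\alpha-\mu_0,\qquad
R_\alpha=D_\alpha-\alpha\Lambda .$$
Then $R_0=R_{2^{-h}}=0$, and $R_\alpha\equiv_1 0$ for every $\alpha$. For any
two basic states $\mu_\beta,\mu_{\beta'}$ with $\beta\ne\beta'$,
\begin{equation}\label{eq:rescale}
D_\alpha=\frac{\alpha}{\beta-\beta'}
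\big(\mu_\beta-\mu_{\beta'}-R_\beta+R_{\beta'}\big)+R_\alpha .
\end{equation}
For $\alpha\ge2^{-h}$, the measures $\mu_\alpha$ and $\Lambda$ of height $h+1$
are $\mu_\alpha\otimes\mu_\alpha$ and
$\Lambda\otimes\mu_0+\mu_0\otimes\Lambda$. Hence the measure $R_\alpha$ of
height $h+1$ equals
\begin{equation}\label{eq:split}
R_\alpha\otimes\mu_0+\mu_0\otimes R_\alpha+D_\alpha\otimes D_\alpha .
\end{equation}

Set $a_{h,j}=3^{-h/2}\,2^{-11j}$. We add states one height at a time, so as to
maintain the following statement.

\begin{quote}
$(*)$ For $0\le j\le J$ and every power of two $\alpha$ with
$2^{-h}\le\alpha\le a_{h,j}$, there is a combination of nonzero states of
height $h$ that is $\equiv_{2^j}R_\alpha$, has weight at most
$(\alpha/a_{h,j})^2$, and has coefficients in $2^{-2H-3}\,\mathbb Z$.
\end{quote}

If $j=0$ or $\alpha=2^{-h}$, the empty combination will do. This covers $h=0$.

Assume $(*)$ at height $h$. We first use it to represent $D_\alpha$. Let
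$2^{-h}\le\alpha\le a_{h,i}$, and let $\beta$ be the largest power of two not
exceeding $a_{h,i}$. Put $\beta'=\beta/2$ if $2\alpha\le a_{h,i}$, and
$\beta'=0$ otherwise. In both cases $\mu_\beta$ and $\mu_{\beta'}$ are basic
states, and $\beta-\beta'$ is a power of two larger than $a_{h,i}/4$. In
\eqref{eq:rescale}, replace each nonzero measure $R$ by its combination from
$(*)$ for the index $i$. This gives a combination $E_i$ with
\begin{equation}\label{eq:E}
E_i\equiv_{2^i}D_\alpha,\qquad
\mathrm{weight}(E_i)\le\frac{4\alpha}{a_{h,i}}\cdot4
+\Big(\frac{\alpha}{a_{h,i}}\Big)^2\le\frac{17\alpha}{a_{h,i}} .
\end{equation}
Its coefficients lie in $2^{-3H-3}\,\mathbb Z$. If $2\alpha\le a_{h,i}$, it
involves only nonzero states.

We now prove $(*)$ at height $h+1$. Let $j\ge1$ and
$2^{-h}\le\alpha\le a_{h+1,j}$, and write $\rho=\alpha/a_{h,j}$. Let
$\widetilde R$ be the combination that $(*)$ provides for $j$ and $\alpha$ at
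height $h$, and consider
$$\Phi=\widetilde R\otimes\mu_0+\mu_0\otimes\widetilde R
+E_j\otimes E_{j-1}+E_{j-1}\otimes E_j-E_{j-1}\otimes E_{j-1}.$$
We claim that $\Phi$ is $\equiv_{2^j}$ to \eqref{eq:split}. Let a set of at
most $2^j$ leaves have parts $S'$ and $S''$ in the two subtrees. By symmetry
we may assume $|S''|\le2^{j-1}$. Then
$\hat E_j(S'')=\hat E_{j-1}(S'')=\hat D_\alpha(S'')$. So the last two terms of
$\Phi$ cancel on this set, and the third contributes
$\hat D_\alpha(S')\hat D_\alpha(S'')$. The claim follows.

Since $a_{h,j-1}=2^{11}a_{h,j}$, the combination $E_{j-1}$ involves only
nonzero states. So every pair occurring in $\Phi$ contains a nonzero state. By
\eqref{eq:E},
$$\mathrm{weight}(\Phi)\le2\rho^2+3\cdot17^2\cdot2^{-11}\rho^2
\le\tfrac52\rho^2 .$$
The coefficients of $\Phi$ lie in $2^{-6H-6}\,\mathbb Z$, and they sum to
$\hat\Phi(\emptyset)=0$. Hence the positive and negative parts of $\Phi$ have
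equal mass, at most $\frac54\rho^2$.

Let $u$ be the power of two in $(\rho^2/8,\rho^2/4]$. It is a multiple of
$2^{-2H-3}$, because $\rho\ge\alpha\ge2^{-H}$. Add the same multiple of the
pair $(\mu_1,\mu_1)$ to both parts, rounding their mass up to a multiple $su$
of $u$. Then $su\le\frac32\rho^2$, so $s<12$. Split each part into $s$
nonnegative pieces of mass $u$, with coefficients in $2^{-6H-6}\,\mathbb Z$.
Each piece, divided by $u$, is a probability distribution on pairs, and we
make it the rule of a new state of height $h+1$. These $2s$ states are
nonzero. With coefficients $\pm u$ they form a combination that defines the
same signed measure as $\Phi$ and has weight
$$2su\le3\rho^2=(\alpha/a_{h+1,j})^2 .$$
This proves $(*)$. We added fewer than $24$ states for each pair $(j,\alpha)$,
and hence $O(HJ)$ states at each height. As $1/u$ is an integer, all
probabilities in their rules lie in $2^{-6H-6}\,\mathbb Z$.

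Finally, let $\alpha$ be the largest power of two not exceeding $a_{H,J}/128$.
Since $\sqrt3<2^{0.8}$, we have $\alpha\ge2^{-0.8H-11J-8}\ge2^{-H}$. Apply
\eqref{eq:E} with $h=H$ and $i=J$. The resulting combination involves only
nonzero states, has weight less than $1/4$, and has coefficients summing to
zero. Padding both of its parts with $\mu_1$, we obtain mixtures $Q^+,Q^-$ of
nonzero states with $\mu_\alpha-\mu_0\equiv_{2^J}\frac18(Q^+-Q^-)$. The
mixtures
$$Z_0=\tfrac78\mu_0+\tfrac7{64}Q^++\tfrac1{64}\mu_1,\qquad
Z_1=\tfrac78\mu_\alpha+\tfrac7{64}Q^-+\tfrac1{64}\mu_1$$
have all the required properties.
\end{proof}

\subsection{Schemes with polynomially many shares}

We turn the tree process into a scheme in two ways. The first is decoded by
the AND of ORs of Minsky and Papert \cite{MP69}. In the second, a node guesses
the state it should receive, and a public flag records whether the guess was
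right. This is a classical analogue of postselected teleportation, as used by
Terhal and DiVincenzo \cite{TD04}. The point for us is that wrong guesses leak
nothing.

\begin{lemma}\label{lem:base}
There is a positive integer $c$ with the following property. For all
sufficiently large $n$ and all integers $2\le T\le n$, there are two
$T$-private schemes, each with at most $T^c$ shares, locality $7$, and a
decoder of depth at most $c$ and size at most $n^c$. The first has error $0$.
The second has error $n^{-3}$ and influence $\log^c n$.
\end{lemma}

\begin{proof}
If $T\le\log n$, the $T+1$ shares
$b\oplus r_1,\ r_1\oplus r_2,\ \dots,\ r_{T-1}\oplus r_T,\ r_T$ serve for both
schemes, since their parity has a DNF of size $O(n)$. So assume $T>\log n$.
Then $J=\lceil\log T\rceil$ is large.

Let $q$ be the least power of two that is at least $J^3$, let
$\ell=10\log q$, and let $H$ be the least multiple of $\ell$ that is at least
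$120J$. Then $H=O(J)$ and $2^H=T^{O(1)}$. Take the process of
Lemma~\ref{lem:tree}, and add states generating the all-zero string until
there are exactly $q$ states at each height.

Give each node $O(J)$ coins of its own, read them as an integer, and assign
intervals of integers to the outcomes of each rule. By item~1 of
Lemma~\ref{lem:tree} this samples the rules exactly, and $Z_b$ is sampled in
the same way. Write states as strings of $\log q$ bits. Each bit of a child's
state is an OR of at most $q^3$ conditions of the form ``the parent has this
state and its integer lies in this interval''. It therefore has a formula of
depth $O(\log J)$. So following the process along a path is a program in the
sense of Lemma~\ref{lem:garble}.

\emph{The first scheme.} By item~3 we can arrange the sampler of $Z_b$ so that
it returns $\mu_0$ (for $b=0$) or $\mu_\alpha$ (for $b=1$) whenever its first
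coin is $0$. Run $T+1$ copies of the process from $Z_b$, and take all their
leaf bits as shares. The copies use separate coins, except that the first coin
of copy $i$ is replaced by $r_{i-1}\oplus r_i$. Here $r_1,\dots,r_T$ are
coins, $r_0=0$, and $r_{T+1}=T\bmod2$.

Any $T$ of these $T+1$ bits are uniform and independent. So any $T$ copies are
independent runs from $Z_b$, and the scheme is $T$-private by item~2. On the
other hand, the $T+1$ bits have parity $T\bmod2$, so at least one of them is
$0$. Thus for $b=0$ some copy is all zero, while for $b=1$ no copy is, by
item~4. An AND of ORs decodes without error. Encoding each share by
Lemma~\ref{lem:garble} gives the first scheme.

\emph{The second scheme.} Call a node \emph{marked} if its height is divisible
by $\ell$. The root draws a state $U_{\mathrm{root}}$ from $Z_b$. Every other
marked node $v$ draws a state $U_v$ uniformly from the $q$ states of its
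height. From each marked node $w$ that is not a leaf, run the process for
$\ell$ levels starting at $U_w$. This assigns a state $W_v$ to every marked
node $v$ other than the root. The shares are the flags
$F_v=\mathbf 1[U_v=W_v]$ and, for each leaf $v$, the bit $B_v$ that labels
$U_v$. Each share has a program, and each input is read by at most
$2^\ell+1=J^{O(1)}$ of these programs.

For privacy, fix values for all the flags and for the bits $B_v$ on a set $S$
of at most $T$ leaves. The probability of these values is a sum, over all
assignments of states, of products of transition probabilities. At a marked
node $v$, the factor for passing from $W_v$ to $U_v$ is an entry of the matrix
$$\tfrac1qI\quad\text{if }F_v=1,\qquad\qquad
\Pi-\tfrac1qI\quad\text{if }F_v=0,$$
where $I$ is the identity and every entry of $\Pi$ is $1/q$. Expanding, the
probability is a linear combination, with coefficients that do not depend on
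$b$, of terms in which each of these matrices is $I$ or $\Pi$. Such a term is
the probability of the given bits on $S$ in a modified process, where each
marked node either keeps the state it receives or restarts from a uniform
state. In that process, the leaves of $S$ with no restart on their path are
distributed as under $Z_b$. The remaining leaves are independent of them, with
a distribution that does not depend on $b$. By item~2, every term is the same
for $b=0$ and $b=1$. So the scheme is $T$-private.

Call a leaf \emph{alive} if all flags on its path are $1$. The decoder outputs
$1$ if some alive leaf has $B_v=1$. Given $W_v$ and everything above $v$, the
flag $F_v$ equals $1$ with probability $1/q$, and in that case $U_v=W_v$. So
the alive leaves and their bits can be generated by running the original
process and independently keeping each marked node below the root with
probability $1/q$. A leaf is then alive if all these nodes on its path are
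kept.

If $U_{\mathrm{root}}=\mu_0$, the decoder outputs $0$. If
$U_{\mathrm{root}}=\mu_\alpha$, the original process produces $M=\alpha2^H$
ones. Fix their positions, and let $Y$ be the number of them that are alive.
Then
$$\E[Y]=Mq^{-H/\ell}=\alpha2^{0.9H}\ge2^{J-8}.$$
Two leaves whose paths share exactly $i$ marked nodes below the root are both
alive with probability $q^{i-2H/\ell}$. A given one shares at least $i$ such
nodes with at most $M2^{-i\ell}$ other ones. By Chebyshev's inequality,
$$\Pr[Y=0]\le\frac{\mathrm{Var}[Y]}{\E[Y]^2}
\le\frac1{\E[Y]}+\sum_{i\ge1}\big(q2^{-\ell}\big)^i\le\frac18$$
for large $J$. By item~3 the decoder has error $1/4$.

Take $O(\log n)$ independent copies with the same secret, and decode by
majority, which has a DNF of size $n^{O(1)}$. This lowers the error to
$n^{-3}$ and preserves $T$-privacy. Since $T>\log n$, there are still
$T^{O(1)}$ shares. Finally, encode each share by Lemma~\ref{lem:garble}. Each
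encoding has length $J^{O(1)}$, and uses only its own coins and the inputs
read by its program. So the influence is $J^{O(1)}\log n=\log^{O(1)}n$.
\end{proof}

\subsection{Amplification}

The next step encrypts the shares of a scheme with a short key, and shares
each bit of the key by Lemma~\ref{lem:base}. Sharing a key in place of the
data goes back to Krawczyk \cite{K93}, in the computational setting. Sparse
pads from expanders are due to Siegel \cite{S04}, and their robustness to
exposed key bits was studied by Ishai et al.\ \cite{IKLOPSZ13}. The
substitution also resembles Razborov's hardness condensation \cite{R16}. The
plan of iterating a step that raises the degree at small cost in the number of
variables is that of Bun and Thaler \cite{BT17}, though their step is
different.

\begin{lemma}\label{lem:amplify}
There is a positive integer $A$ with the following property. Let $n$ be
sufficiently large, and let $N$, $t\ge1$ and $T\ge2$ be integers with
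$tT^{2c+1}\le N\le n/A$. Let $\Sigma$ be a $t$-private scheme with $N$ shares,
locality $4$, influence $\Delta\ge1$ and a decoder with error $\delta$. Let
$\Gamma$ be either scheme of Lemma~\ref{lem:base}, with influence $\Delta'$
and error $\delta'$.

Then there is a $tT$-private scheme with $AN$ shares, locality $4$ and
influence $A(\Delta+\Delta')$. It has a decoder with error $\delta+n\delta'$,
whose depth and size exceed those of the decoder of $\Sigma$ by at most $A$
and $n^A$, respectively.
\end{lemma}

\begin{proof}
\emph{The expander.} Let $m=\lceil2^9\sqrt{NtT}\,\rceil$, so that
$mT^c\le2^{10}N$. Form a bipartite multigraph with $N$ left vertices and $m$
right vertices, in which each left vertex chooses $8$ neighbors uniformly and
independently. If a set of $s$ left vertices has fewer than $6s$ neighbors,
then at least $2s$ of its $8s$ edges end at a vertex already hit by an earlier
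one. For $s\le tT$, the probability that this happens for some set of size $s$
is at most
$$\binom Ns\binom{8s}{2s}\Big(\frac{8s}m\Big)^{2s}
\le\Big(\frac{2^{14}eNs}{m^2}\Big)^s\le\Big(\frac e{16}\Big)^s .$$
These bounds sum to less than $1$. So we can fix a graph in which every set of
$s\le tT$ left vertices has at least $6s$ neighbors. At least $4s$ of these
neighbors are hit by exactly one of the $8s$ edges.

\emph{The scheme.} Let $y=\Sigma(b)$, and let $\kappa_1,\dots,\kappa_m$ be
fresh coins. To keep the influence of $\kappa_j$ small, we copy it along a
tree. For each non-isolated right vertex $j$, take a rooted tree of depth
$O(\log n)$ with at most two children per node, one leaf for each edge at $j$,
and at most twice as many tree edges as leaves. Put $\kappa_j$ on its root and
a fresh coin on every other node. The shares are of three kinds:
\begin{enumerate}
\item[(a)] the shares of $\Gamma(\kappa_j)$ for each $j$, generated with fresh
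coins;
\item[(b)] for each tree edge, the XOR of the bits at its two ends;
\item[(c)] for each left vertex $i$, the XOR of $y_i$ and the bits at the $8$
leaves that correspond to the edges at $i$.
\end{enumerate}
There are at most $2^{10}N+16N+N$ shares. The locality is $12$, and the
influence is at most $\Delta+\Delta'+3$.

Let $z_i$ be the XOR of $y_i$ and the bits $\kappa_j$ at the ends of the $8$
edges at $i$. Share $i$ of kind (c) is the XOR of $z_i$ and $O(\log n)$ shares
of kind (b). The decoder first recovers every $\kappa_j$, with total error at
most $m\delta'\le n\delta'$. It then computes each $y_i$ as a parity of
$O(\log n)$ bits, and applies the decoder of $\Sigma$. This adds constant
depth and polynomial size.

\emph{Privacy.} Fix a set of at most $tT$ shares. Let $S$ be the set of left
vertices whose share of kind (c) is included. Let $P$ be the set of indices
$j$ for which more than $T$ shares of $\Gamma(\kappa_j)$ are included. Then
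$|S|\le tT$ and $|P|\le t$.

The shares of kind (b) are uniform and independent of $y$, $\kappa$ and the
shares of kind (a). Given $y$ and $\kappa$, the distribution of the included
shares of kind (a) depends only on $\kappa_P$, because $\Gamma$ is
$T$-private. It therefore suffices to show that the distribution of
$(z_S,\kappa_P)$ does not depend on $b$. This distribution is determined by
the distributions of the parities
$$\bigoplus_{i\in S'}z_i\ \oplus\ \bigoplus_{j\in P'}\kappa_j ,
\qquad S'\subseteq S,\quad P'\subseteq P .$$
If $|S'|\le t$, such a parity is a function of $y_{S'}$ and $\kappa$, so its
distribution does not depend on $b$, by the privacy of $\Sigma$. If $|S'|>t$,
then at least $4|S'|>|P|$ right vertices are hit by exactly one edge from
$S'$. One of them lies outside $P$. Its key bit occurs exactly once in the
parity, which is therefore uniform for both values of $b$.

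Finally, encode each share by Lemma~\ref{lem:aik}. This restores locality $4$,
multiplies the number of shares and the influence by a constant, and adds
constant depth and $O(n)$ gates to the decoder. Choose $A$ large enough, and
pad with constant shares to reach exactly $AN$.
\end{proof}

\noindent We now prove Theorems~\ref{thm:perfect} and~\ref{thm:local}.

\begin{proof}
We may assume $d\le\lceil\log\log n\rceil$, since this value of $d$ already
gives $n^{1-2^{-d}}\ge n/2$. Set
$$k=4c+2,\qquad r=kd,\qquad N_i=A^i\lfloor n/A^r\rfloor,\qquad g_*=(4A)^k .$$
Since $A^r=\log^{O(1)}n$, for large $n$ we have $N_0\ge g_*$ and
$n/2\le N_r\le n$. Define
$$g_0=N_0,\qquad g_{i+1}=\max\big\{g_*,\,g_i^{1-1/k}\big\},\qquad
t_i=\lfloor N_i/g_i\rfloor .$$
Then $g_*\le g_i\le N_0$, and so $t_i\ge1$.

We construct, for $i=0,\dots,r$, a $t_i$-private scheme with $N_i$ shares and
locality $4$. For $i=0$ we have $t_0=1$. Take as shares a coin and its XOR
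with $b$, and pad with constants. Given the scheme for $i<r$, applyLemma~\ref{lem:amplify} with $T=\lfloor g_i^{2/k}\rfloor\ge2$. This is allowed
because $t_iT^{2c+1}\le t_ig_i\le N_i\le n/A$. The new scheme has $N_{i+1}$
shares. Since $g_i^{1/k}\ge4A$, its privacy is
$$t_iT\ \ge\ \frac{N_i}{2g_i}\cdot\frac{g_i^{2/k}}2
\ =\ \frac{N_{i+1}}{g_i^{1-1/k}}\cdot\frac{g_i^{1/k}}{4A}
\ \ge\ \frac{N_{i+1}}{g_{i+1}}\ \ge\ t_{i+1}.$$

Since $(1-1/k)^{kd}\le2^{-d}$, we have $g_r\le\max\{g_*,n^{2^{-d}}\}$. Hence
$$t_r\ge\left\lfloor\frac{n^{1-2^{-d}}}{2g_*}\right\rfloor .$$
Pad the last scheme with constants to $n$ shares. Its decoder has depth
$O(r)=O(d)$ and size $O(rn^A)$.

If every round uses the first scheme of Lemma~\ref{lem:base}, the error is
$0$, which proves Theorem~\ref{thm:perfect}. If every round uses the second,
the error is at most $rn^{-2}\le1/n$, and the influence is at most
$(2A)^r\log^c n=\log^{O(1)}n$. This proves Theorem~\ref{thm:local}.
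\end{proof}

\begin{thebibliography}{99}

\bibitem{AIK06} B. Applebaum, Y. Ishai and E. Kushilevitz.
Cryptography in $\NC$.
SIAM Journal on Computing 36 (2006): 845--888.

\bibitem{B09} L. Bazzi.
Polylogarithmic independence can fool DNF formulas.
SIAM Journal on Computing 38 (2009): 2220--2272.

\bibitem{BDFIKS22} A. Bogdanov, K. Dinesh, Y. Filmus, Y. Ishai, A. Kaplan and
A. Srinivasan. Bounded indistinguishability for simple sources.
Proceedings of ITCS, 2022. Full version: ECCC TR21-093.

\bibitem{BIVW16} A. Bogdanov, Y. Ishai, E. Viola and C. Williamson.
Bounded indistinguishability and the complexity of recovering secrets.
Proceedings of CRYPTO, 2016.

\bibitem{B10} M. Braverman.
Polylogarithmic independence fools $\AC$ circuits.
Journal of the ACM 57 (2010).

\bibitem{BT17} M. Bun and J. Thaler.
A nearly optimal lower bound on the approximate degree of $\AC$.
Proceedings of FOCS, 2017.

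\bibitem{CGMV26} G. Chandrasekaran, J. Gaitonde, A. Moitra and A. Vasilyan.
Low-degree learning from localization schemes. arXiv:2604.06109, 2026.

\bibitem{FYYZ26} W. Feng, X. Yang, Y. Yu and Y. Zhang.
Learning $\AC$ under locally sampleable graphical models.
arXiv:2607.08303, 2026.

\bibitem{GY08} R. Gradwohl and A. Yehudayoff.
$t$-wise independence with local dependencies.
Information Processing Letters 106 (2008): 208--212.

\bibitem{IK02} Y. Ishai and E. Kushilevitz.
Perfect constant-round secure computation via perfect randomizing polynomials.
Proceedings of ICALP, 2002.

\bibitem{IKLOPSZ13} Y. Ishai, E. Kushilevitz, X. Li, R. Ostrovsky,
M. Prabhakaran, A. Sahai and D. Zuckerman.
Robust pseudorandom generators. Proceedings of ICALP, 2013.

\bibitem{J04} S. Janson.
Large deviations for sums of partly dependent random variables.
Random Structures and Algorithms 24 (2004): 234--248.

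\bibitem{KM22} F. Koehler and E. Mossel.
Reconstruction on trees and low-degree polynomials. arXiv:2109.06915, 2021.

\bibitem{K93} H. Krawczyk.
Secret sharing made short. Proceedings of CRYPTO, 1993.

\bibitem{LMN93} N. Linial, Y. Mansour and N. Nisan.
Constant depth circuits, Fourier transform, and learnability.
Journal of the ACM 40 (1993): 607--620.

\bibitem{MP69} M. Minsky and S. Papert. Perceptrons. MIT Press, 1969.

\bibitem{R16} A. Razborov.
A new kind of tradeoffs in propositional proof complexity.
Journal of the ACM 63 (2016).

\bibitem{S22} A. Sherstov.
The approximate degree of DNF and CNF formulas. Proceedings of STOC, 2022.

\bibitem{SW19} A. Sherstov and P. Wu.
Near-optimal lower bounds on the threshold degree and sign-rank of $\AC$.
Proceedings of STOC, 2019.

\bibitem{S04} A. Siegel.
On universal classes of extremely random constant-time hash functions.
SIAM Journal on Computing 33 (2004): 505--543.

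\bibitem{TD04} B. Terhal and D. DiVincenzo.
Adaptive quantum computation, constant depth quantum circuits and
Arthur--Merlin games.
Quantum Information and Computation 4 (2004): 134--145.

\bibitem{Y86} A. Yao.
How to generate and exchange secrets. Proceedings of FOCS, 1986.

\end{thebibliography}
\end{document}
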